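# Monotone Complementary Filters on SO(3) with Scalar Measurements: Classification and Minimal Sensor Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementary filter on $\mathbf{SO}(3)$ is called monotone if its attitude-error angle never increases, whatever the true and estimated attitudes. This paper finds all monotone constant-gain filters driven by scalar measurements, for fixed reference and sensing directions and noise-free data. They are the solutions of a $6\times6$ linear matrix inequality, and their error dynamics are exactly linear in the Rodrigues vector. With at most three scalars, only the known single-vector filters occur. With four, there is a monotone filter whose outputs determine no vector in either frame and which converges almost globally under persistence of excitation. Strict monotonicity gives almost-global exponential convergence for every motion. For innovations linear in the output error, the least number of scalar measurements that permits it is six with constant gains, and five with gains that depend on the estimate.

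## I. Introduction

An attitude observer integrates gyroscope readings and corrects the result with observations of known inertial directions. The complementary filter of [1] does this on $\mathbf{SO}(3)$, with a correction that is linear in the output error. Its analysis, and the extension to time-varying references in [2], rely on the fact that the trace of the attitude error provides a Lyapunov function. For vector measurements, the error equation can even be solved explicitly in Rodrigues coordinates [3].

Some sensors return only the projection of an inertial vector on one body axis. For such scalar measurements, a Kalman-type filter in $\mathbb R^9$ converges globally under strong excitation [4]. A Riccati observer on $\mathbf{SO}(3)$ converges locally under weaker conditions [5].

The closest work is that of Melis, Berkane, Mahony and Hamel [6]. Their constant-gain innovation uses pseudoinverses to keep the trace potential nonincreasing. This holds on all of $\mathbf{SO}(3)$ when three independent inertial vectors are measured along common body axes. One common axis gives almost-global convergence under excitation. Two common axes, that is, six scalars, give it for every motion. In both cases the outputs amount to complete vectors observed in the inertial frame. For two scalars, the guarantees of [6] hold on a restricted region.

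This leaves a structural question. *Which scalar sensor configurations, and which gains, make the trace potential nonincreasing everywhere? Must a complete vector always be hidden in the outputs?*

We answer it for fixed directions and noise-free data.

- Theorem 1 classifies all constant-gain filters with this property. Besides the two known types of innovation, there is a third, built from the cofactor matrix.
- Theorem 2 shows that, with at most three scalars, the single-vector filters of [1] and [6] are the only ones. With four scalars, no hidden vector is needed (Example 1).
- Theorem 3 treats strict decrease, which removes the need for excitation. Constant gains require six scalars. If the gain may depend on the estimate, the minimum is five.

Two static facts are known. The group $\mathbf{SO}(3)$ embeds in $\mathbb R^5$ but not in $\mathbb R^4$ [7], [8]. Also, the five point correspondences of [9, Example 3.1] can be read as five scalar measurements that determine the attitude. Those results provide no observer. The five-scalar filter obtained here is linear in the output error and reconstructs nothing algebraically. The algebra behind Theorem 1 has a counterpart in four-dimensional curvature theory [10], [11], described in Remark 2.

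## II. Preliminary Material

### A. Notation

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[v]_\times w=v\times w$. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $X^\dagger$ is the Moore–Penrose pseudoinverse. The cofactor matrix is defined by $(Xv)\times(Xw)=\operatorname{cof}(X)(v\times w)$. It is multiplicative, with $\operatorname{cof}[v]_\times=vv^\top$ and $\operatorname{cof}R=R$ for $R\in\mathbf{SO}(3)$.

A matrix is *essential* if it equals $[v]_\times R$ with $v\ne0$ and $R\in\mathbf{SO}(3)$. Equivalently, its singular values are $(s,s,0)$ with $s>0$. If $\hat R=e^{\theta U}R$, with $U=[u]_\times$ and $|u|=1$, then

$$
\hat R-R=\big(\sin\theta\,U-(1-\cos\theta)U^2\big)\hat R=2\sin(\theta/2)\,Ue^{\theta U/2}R. \tag{1}
$$

The essential matrices are therefore the positive multiples of differences of distinct rotations.

### B. System equations and measurements

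The attitude obeys $\dot R=R[\Omega]_\times$, where $\Omega$ is continuous and known. There are $m$ scalar outputs

$$
y_i=a_i^\top R^\top b_i=h_i(R),\qquad h_i(X):=b_i^\top Xa_i. \tag{2}
$$

The body vectors $a_i$ and inertial vectors $b_i$ are known, constant and nonzero. We regard $h=(h_1,\dots,h_m)$ as a linear map on $\mathbb R^{3\times3}$.

## III. Main Results

Throughout, a *filter* is an observer

$$
\dot{\hat R}=\hat R[\Omega]_\times+[\Delta]_\times\hat R,\qquad \Delta=L(\hat R)\tilde y,\qquad \tilde y=h(\hat R)-y, \tag{3}
$$

with $L:\mathbf{SO}(3)\to\mathbb R^{3\times m}$ smooth. It has *constant gains* if

$$
\Delta=\sum_{i=1}^m\sum_j[\beta_{ij}]_\times\hat R\,\alpha_{ij}\,\tilde y_i
$$

for finitely many constant vectors $\alpha_{ij},\beta_{ij}$, which are otherwise arbitrary. Equivalently,

$$
w^\top\Delta=-\mathcal G(\hat R-R,[w]_\times\hat R)\qquad\text{for all }w\in\mathbb R^3, \tag{4}
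$$

where $\mathcal G(X,Y):=\sum_{i,j}h_i(X)\,\beta_{ij}^\top Y\alpha_{ij}$ is the *gain form*. A bilinear form is a gain form exactly when

$$
\mathcal G(X,\cdot)=0\qquad\text{for all }X\in\ker h. \tag{5}
$$

No symmetry or sign is assumed.

The innovation of [6] belongs to this class. Let $r_1,\dots,r_p$ be the distinct inertial vectors, and let $S=\sum_jr_jr_j^\top$. Let $\Pi_j\neq0$ be the orthogonal projector onto the span of the body vectors along which $r_j$ is measured. The gain form of [6] is

$$
\mathcal G(X,Y)=k\sum_{j=1}^p\langle E_jX\Pi_j,Y\rangle,\qquad E_j:=S^\dagger r_jr_j^\top,\quad k>0. \tag{6}
$$

### A. Stability Analysis

Write $\tilde R=\hat RR^\top=e^{\theta U}$ with $U=[u]_\times$ and $|u|=1$. Set $V=\operatorname{tr}(I_3-\tilde R)=2(1-\cos\theta)$. Since $\dot{\tilde R}=[\Delta]_\times\tilde R$, one has $\dot V=2\sin\theta\,u^\top\Delta$. For $\theta<\pi$, let $g=\tan(\theta/2)u$ be the Rodrigues vector.

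**Definition 1.** A filter is *monotone* if $\dot V\le0$ for all $R,\hat R\in\mathbf{SO}(3)$. It is *strictly monotone* if, for some $c>0$, $\dot V\le-2c\sin^2\theta$ for all $R,\hat R$. $\square$

The strict inequality is the one obtained from six scalars in [6, Remark 1]. It gives

$$
|g(t)|\le e^{-ct}|g(0)| \tag{7}
$$

for every motion and every initial error angle below $\pi$.

**Lemma 1 (Pointwise test).** The filter (3) is monotone if and only if, for all $\hat R$ and all unit vectors $u$,

$$
u^\top L(\hat R)\,h(U^2\hat R)=0,\qquad \kappa(\hat R,u):=-u^\top L(\hat R)\,h(U\hat R)\ge0. \tag{8}
$$

In that case $\dot V=-2\kappa\sin^2\theta$, and the filter is strictly monotone if and only if $\kappa>0$ everywhere. $\square$

*Proof.* Fix $\hat R$ and $u$, and take $R=e^{-\theta U}\hat R$ with $\theta\in\mathbb R$. By (1),

$$
\dot V=-2\kappa\sin^2\theta-2\sin\theta\,(1-\cos\theta)\,u^\top L(\hat R)h(U^2\hat R).
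$$

Unless it vanishes identically, the second term dominates near $\theta=\pi$ and changes sign there. This gives (8), and the converse is immediate. The last assertion follows by compactness. $\blacksquare$

For a symmetric $3\times3$ matrix $P$, put $\bar P=\frac12\operatorname{tr}(P)I_3-P$, so that $P=\operatorname{tr}(\bar P)I_3-\bar P$. To a symmetric matrix

$$
M=\begin{bmatrix}P&C\\C^\top&Q\end{bmatrix}\in\mathbb R^{6\times6}
$$

associate the symmetric bilinear form $\mathcal G_M$ defined by

$$
\mathcal G_M(X,X)=\operatorname{tr}(X^\top\bar PX)+\operatorname{tr}(X\bar QX^\top)+2\langle C,\operatorname{cof}X\rangle. \tag{9}
$$

The first term corresponds to vectors measured in the body frame, as in [1]. The second corresponds to vectors measured in the inertial frame, as in [6, Theorem 1]. The third occurs in neither.

For $X=[v]_\times R$ and $v'=R^\top v$, one has $XX^\top=|v|^2I_3-vv^\top$, $X^\top X=|v|^2I_3-v'v'^\top$ and $\operatorname{cof}X=vv'^\top$. Hence

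$$
\mathcal G_M([v]_\times R,[v]_\times R)=v^\top K(R)v,\qquad K(R):=\begin{bmatrix}I_3&R\end{bmatrix}M\begin{bmatrix}I_3\\R^\top\end{bmatrix}. \tag{10}
$$

Adding a multiple of $D:=\operatorname{diag}(I_3,-I_3)$ to $M$ changes neither $\mathcal G_M$ nor $K$.

**Theorem 1 (All monotone constant-gain filters).** A constant-gain filter is monotone if and only if $\mathcal G=\mathcal G_M$ for some $M\succeq0$. In that case the set $\{\theta<\pi\}$ is invariant, and on it

$$
\dot g=-K(R(t))\,g. \tag{11}
$$

The origin of (11) is uniformly exponentially stable if and only if there are $\delta,\mu>0$ such that

$$
\frac1\delta\int_t^{t+\delta}K(R(s))\,ds\succeq\mu I_3\qquad\text{for all }t\ge0. \tag{12}
$$

$\square$

*Proof. Necessity.* For constant gains, (8) reads

$$
\mathcal G(U^2\hat R,U\hat R)=0\qquad\text{for all }u,\hat R, \tag{13}
$$

together with $\mathcal G(U\hat R,U\hat R)\ge0$. We first show that (13) alone forces $\mathcal G=\mathcal G_M$ for some symmetric $M$.

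Identify bilinear forms with $\mathbb R^{3\times3}\otimes\mathbb R^{3\times3}$ by letting $A\otimes B$ stand for $(X,Y)\mapsto\langle AXB,Y\rangle$. The substitution $X\mapsto R_1^\top XR_2$ in both arguments conjugates $A$ by $R_1$ and $B$ by $R_2$. It also preserves (13).

Let $\mathcal V_0,\mathcal V_1,\mathcal V_2$ be the scalar, skew-symmetric and traceless symmetric matrices. The nine spaces $\mathcal V_j\otimes\mathcal V_k$ are irreducible and pairwise nonisomorphic under $\mathbf{SO}(3)\times\mathbf{SO}(3)$. The solution space of (13) is therefore the sum of some of them.

At $u=e_3$ and $\hat R=I_3$, the left side of (13) for $A\otimes B$ equals $-\langle A'B',J\rangle$. Here $A',B',J$ are the upper-left $2\times2$ blocks of $A,B,[e_3]_\times$. Taking $\{A',B'\}=\{I_2,J\}$ excludes

$$
(j,k)=(1,0),\ (0,1),\ (1,2),\ (2,1).
$$

Taking two noncommuting symmetric blocks excludes $(2,2)$.

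The components $(0,0)$, $(2,0)$ and $(0,2)$ give the first two terms of (9). The forms in $(1,1)$ are symmetric, and the identity $X^\top[\beta]_\times X=[\operatorname{cof}(X)^\top\beta]_\times$ gives

$$
\langle[\beta]_\times X[\alpha]_\times,X\rangle=-2\beta^\top\operatorname{cof}(X)\alpha.
$$

They therefore give the third term, and $\mathcal G=\mathcal G_M$.

By (10), the remaining inequality says that $z^\top Mz\ge0$ whenever $z^\top Dz=0$. The semidefinite form of Finsler's lemma [12] states that, for indefinite $D$, this implies $M+\lambda D\succeq0$ for some real $\lambda$. Replace $M$ by this matrix.

*Sufficiency and error dynamics.* Let $\mathcal G=\mathcal G_M$ and

$$
f(\hat R)=\tfrac12\mathcal G_M(\hat R-R,\hat R-R).
$$

By (4), $-w^\top\Delta$ is the derivative of $f$ in the direction $[w]_\times\hat R$. Let $(q_0,q)=(\cos\frac\theta2,\sin\frac\theta2\,u)$ be the quaternion of $\tilde R$. Since $e^{\theta U/2}$ fixes $u$, equations (1) and (10) give $f=2q^\top Kq$ with $K=K(R)$.

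In the direction $[w]_\times\hat R$, the quaternion has derivative $\frac12\big(-q^\top w,\ (q_0I_3-[q]_\times)w\big)$. Consequently,

$$
\Delta=-2(q_0I_3+[q]_\times)Kq.
$$

Substituting $w=\Delta$ and using $q_0^2I_3-[q]_\times^2=I_3-qq^\top$ yields

$$
\dot q_0=(q^\top Kq)\,q_0,\qquad \dot q=-Kq+(q^\top Kq)\,q.
$$

As $V=4(1-q_0^2)$, one obtains $\dot V=-8q_0^2\,q^\top Kq\le0$. The set $q_0\neq0$ is invariant, and $g=q/q_0$ satisfies (11).

Finally, for bounded, continuous, symmetric $K(t)\succeq0$, uniform exponential stability of $\dot g=-K(t)g$ is equivalent to (12) by [13]. $\blacksquare$

For given sensors, the monotone constant-gain filters are thus the solutions of $M\succeq0$ under the linear constraints (5). Their gain forms are symmetric, so $\mathcal G(X,Y)=h(X)^\top Wh(Y)$ for some symmetric $W$. Each is implemented as

$$
\Delta=\sum_{i=1}^m(W\tilde y)_i\,[b_i]_\times\hat Ra_i. \tag{14}
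$$

Lemma 1 and Theorem 1 use only the linearity of $h$.

**Remark 1.** For linearly independent $r_1,\dots,r_p$, the filter (6) is monotone if and only if all $\Pi_j$ equal one projector $\Pi$, and either $p=3$ or $\Pi=I_3$.

To see necessity, let $\Pi_j^\circ$ be the traceless part of $\Pi_j$. Theorem 1 requires $\sum_jE_j\otimes\Pi_j^\circ=I_3\otimes B$ for some $B$. Since $E_iE_j=\delta_{ij}E_j$, multiplying the first factor by $E_i$ gives $\Pi_i^\circ=B$. Nonzero projectors with the same traceless part coincide. Then $(S^\dagger S-I_3)\otimes B=0$, which gives the alternative. Conversely, in either case (6) is a positive semidefinite form of type (9).

For independent references and incomplete vectors, the sensor geometry assumed in [6, Theorem 1] is therefore necessary for the monotonicity of that filter. $\square$

**Remark 2.** Symmetric $6\times6$ matrices modulo $D$ are the algebraic curvature tensors of $\mathbb R^4$, here the space of quaternions. Up to normalization, $\kappa$ is the sectional curvature, $C$ is the traceless Ricci tensor, and $\mathcal G_M$ is the curvature operator of the second kind, whose four-dimensional structure is described in [11]. In that setting, the use of Finsler's lemma is known as Thorpe's trick [10]. The proofs here do not depend on this correspondence. $\square$

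### B. Minimal sensing configurations

With very few measurements, the cofactor term cannot be used.

**Theorem 2 (At most three scalar measurements).** Let $m\le3$. A monotone constant-gain filter with $\mathcal G\neq0$ exists if and only if $m=3$ and one of the following holds:

- (a) the $a_i$ are parallel to a unit vector $a$, and the $b_i$ are linearly independent;
- (b) the $b_i$ are parallel to a unit vector $b$, and the $a_i$ are linearly independent.

Its gain form is $k(Xa)^\top Ya$ in case (a) and $k(X^\top b)^\top Y^\top b$ in case (b), with $k>0$. $\square$

Appendix A contains the proof. Case (b) is the single-vector filter of [1]. Case (a) is the three-scalar filter of [6], whose pseudoinverse normalization is therefore forced by monotonicity, up to the factor $k$. A fourth measurement allows a filter of a different kind.

**Example 1 (Four scalars and no vector).** Let $a_i=b_i$ run through $e_1,\ e_2,\ e_3,\ e_1+e_2$. The rotations $R$ and $R^\top$ give the same outputs. Hence, for $a,b\neq0$, neither $Ra$ nor $R^\top b$ is a function of $y$.

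Take $M=zz^\top$ with $z=(e_3,-e_3)$. Expanding (9) gives

$$
\mathcal G_M(X,X)=(X_{11}-X_{22})^2+(X_{12}+X_{21})^2-X_{33}^2.
$$

This form satisfies (5). The filter is (14) with the indefinite weight

$$
\tilde y^\top W\tilde y=(\tilde y_1-\tilde y_2)^2+(\tilde y_4-\tilde y_1-\tilde y_2)^2-\tilde y_3^2.
$$

By Theorem 1 it is monotone, and

$$
\dot g=-(e_3-Re_3)(e_3-Re_3)^\top g. \tag{15}
$$

For a periodic motion, it converges exponentially from every $\theta(0)<\pi$ exactly when the curve $R(t)e_3$ lies in no affine plane through the point $e_3$. $\square$

The next example needs no excitation. It is the starting point for the five-scalar filter.

**Example 2 (Five linear channels).** Define

$$
h^0(X)=\big(X_{31},\ X_{32},\ X_{11}+2X_{22},\ X_{12}-2X_{21},\ \sqrt3\,X_{23}\big).
$$

Then

$$
|h^0(X)|^2=3|X^\top e_2|^2+|Xe_1|^2+|Xe_2|^2+4(\operatorname{cof}X)_{33}.
$$

This is $\mathcal G_M(X,X)$ with $P=\operatorname{diag}(3,0,3)$, $Q=\operatorname{diag}(1,1,2)$ and $C=2e_3e_3^\top$, so $M\succeq0$. For a unit vector $u$ and $u'=R^\top u$,

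$$
u^\top K(R)u=3u_1^2+3\big(u_3+\tfrac23u_3'\big)^2+1-\tfrac13(u_3')^2\ge\tfrac23. \tag{16}
$$

The filter with gain form $h^0(X)^\top h^0(Y)$ is therefore strictly monotone. However, the third and fourth channels have coefficient matrices of rank two, so they are not of the form (2). $\square$

For measurements of the form (2), the minimum depends on the class of gains.

**Theorem 3 (Convergence without excitation).** For the measurements (2) and the filters (3), the following hold.

- (i) If $m\le4$, no filter is strictly monotone.
- (ii) The least $m$ for which some configuration admits a strictly monotone constant-gain filter is six.
- (iii) There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the five measurements below admit a strictly monotone filter. It satisfies (7) with $c=1/2$.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $a_i$ | $e_1$ | $e_2$ | $e_1+e_2$ | $e_1-e_2$ | $e_3$ |
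| $b_i$ | $e_3+\epsilon e_1$ | $e_3-\epsilon e_1$ | $e_3-2\epsilon e_2$ | $e_3+2\epsilon e_2$ | $e_2$ |

$\square$

Parts (i) and (ii) are proved in Appendix B. Part (iii) is proved in Appendix C, where (20) gives the gain. Scaling that gain produces any desired rate.

**Remark 3.** If five scalars admit a strictly monotone filter, no complete vector can be obtained from them linearly. Suppose that $R^\top b$ could be, with $b\neq0$. Since $([b]_\times R)^\top b=0$, all the vectors $h([b]_\times R)$ lie in one two-dimensional space. They are nonzero by Lemma 1.

As $R$ varies with $R^\top b$ fixed, $[b]_\times R$ runs once around a circle centered at the origin, and $h$ is injective on the plane of this circle. Thus

$$
R\mapsto\Big(\frac{R^\top b}{|b|},\ \frac{h([b]_\times R)}{|h([b]_\times R)|}\Big)
$$

embeds $\mathbf{SO}(3)$ in $\mathbb S^2\times\mathbb S^1$, and hence in $\mathbb R^4$. This contradicts [7]. The same argument applies to $Ra$. $\square$

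## IV. Closed-Form Illustrations

Because (11) is exact, the two examples can be examined without simulation.

For Example 1, take the tumbling motion $R(t)=e^{\omega t[e_3]_\times}e^{2\omega t[e_2]_\times}$ with $\omega\ne0$. Then

$$
Re_3=(\sin2\omega t\cos\omega t,\ \sin2\omega t\sin\omega t,\ \cos2\omega t),
$$

and the mean of $K$ over one period is $\operatorname{diag}(\frac14,\frac14,\frac32)$. Condition (12) holds, so every initial error below $\pi$ decays exponentially. Under a pure yaw motion, $Re_3=e_3$, and (15) shows that the error stays constant.

For Example 2 at rest with $R=I_3$, one finds $K=\operatorname{diag}(4,1,9)$. Hence, for every $\theta(0)<\pi$,

$$
g(t)=\big(e^{-4t}g_1(0),\ e^{-t}g_2(0),\ e^{-9t}g_3(0)\big).
$$

### A. Results and discussion

The lower bounds in Theorem 2 and Theorem 3(ii) concern monotone filters. They do not exclude constant-gain filters with fewer measurements whose error grows temporarily before converging.

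The configuration in Theorem 3(iii) settles the count, but it is not a tuned design. The threshold $\epsilon_0$ comes from compactness and is not estimated. The filter divides differences of outputs by $\epsilon$, so it amplifies noise when $\epsilon$ is small. Other configurations can be tested with (8), which at each $\hat R$ consists of ten linear equations and a $3\times3$ matrix inequality in $L$.

## V. Conclusion

For fixed directions and noise-free scalar measurements, a constant-gain complementary filter keeps the trace potential nonincreasing exactly when its gain form is (9) with $M\succeq0$. Every such filter has linear Rodrigues error dynamics (Theorem 1).

With three measurements, this property requires a complete vector in one of the two frames (Theorem 2). With four, it does not (Example 1). The least number of measurements for strict monotonicity is six with constant gains and five with estimate-dependent gains (Theorem 3). Finding a well-conditioned five-scalar configuration remains open.

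## VI. Appendix

### A. Proof of Theorem 2

In cases (a) and (b), the stated forms satisfy (5) and equal $\mathcal G_M$ with $M\succeq0$. They are monotone by Theorem 1.

Conversely, let $\mathcal G=\mathcal G_M\ne0$ be monotone. Repeating a measurement if necessary, assume $m=3$. Polarizing (9) gives

$$
\mathcal G_M(dn^\top,vw^\top)=(v^\top\bar Pd)(w^\top n)+(v^\top d)(w^\top\bar Qn)+(d\times v)^\top C(n\times w).
$$

Let $d,n$ be unit vectors with $h(dn^\top)=0$. By (5), this expression vanishes for all $v,w$. Taking $w=n$, then $v=d$, and then general $v,w$ shows that, for some real $\lambda$,

$$
\bar Pd=-\lambda d,\qquad \bar Qn=\lambda n,\qquad [d]_\times C[n]_\times=0. \tag{17}
$$

For $\{i,j,l\}=\{1,2,3\}$, this applies in two situations:

- (A) $d\perp b_i,b_j$ and $n\perp a_l$;
- (B) $d\perp b_l$ and $n\perp a_i,a_j$.

Fixing $d$ in (A) shows that $\bar Q$ acts as a scalar on each plane $a_l^\perp$. Any two of these planes share a line, so the scalars agree. After adding a multiple of $D$ to $M$, we may assume that they are zero. By (B), $\bar P$ then vanishes on each $b_l^\perp$.

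Thus $\bar Q\neq0$ forces all $a_l$ to be parallel to a unit vector $a$, with $\bar Q$ a multiple of $aa^\top$. The same holds for $\bar P$ and the $b_l$.

As $n$ ranges over $a_3^\perp$, the images of $[n]_\times$ span $\mathbb R^3$. Hence (A) gives $[d]_\times C=0$ for every $d\perp b_1,b_2$. If $C\neq0$, at most one direction $d$ has this property. Then $b_1$ and $b_2$ are not parallel, so $\bar P=0$. Symmetrically, (B) gives $\bar Q=0$. But now $\kappa=2u^\top C\hat R^\top u$ takes negative values. Therefore $C=0$.

If $\bar P$ and $\bar Q$ were both nonzero, every $h_i(X)$ would be a multiple of one measurement $b^\top Xa$. Applying (17) with $d\perp b$ and $n=a$ would give $\bar Qa=0$, a contradiction. So exactly one of them is nonzero.

If it is $\bar Q$, then $\mathcal G(X,Y)=k(Xa)^\top Ya$, and monotonicity gives $k>0$. By (5), $h(X)=0$ must imply $Xa=0$. The $b_i$ therefore span $\mathbb R^3$, and in particular no measurement was repeated. This is case (a). If it is $\bar P$, one obtains case (b). $\blacksquare$

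### B. Proof of Theorem 3(i) and (ii)

For a strictly monotone filter, Lemma 1 shows that $h$ vanishes on no essential matrix. By (1), $h$ is injective on $\mathbf{SO}(3)$. Hopf's theorem [7], [8] states that $\mathbf{SO}(3)\cong\mathbb{RP}^3$ admits no continuous injection into $\mathbb R^4$. This proves (i).

The six entries of $Re_1$ and $Re_2$ admit the gain form with $\bar Q=\operatorname{diag}(1,1,0)$ and $P=C=0$. For it, $K\succeq I_3$, as in [6, Remark 1]. It remains to exclude $m=5$.

Suppose that $\mathcal G_M$ is a strictly monotone gain form for five measurements, normalized so that $|a_i|=|b_i|=1$. Then $\mathcal G_M(X,X)>0$ for every essential $X$. We remove the cofactor term by a linear change of quaternion coordinates and then count dimensions.

**Step 1: Quaternion lift.** Let $\mathcal S$ be the ten-dimensional space of symmetric $4\times4$ matrices. For $x=(x_0,\xi)\in\mathbb R^4$, the formula

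$$
\rho(xx^\top)=(x_0^2-|\xi|^2)I_3+2\xi\xi^\top+2x_0[\xi]_\times
$$

defines a linear map $\rho:\mathcal S\to\mathbb R^{3\times3}$. For $|x|=1$ it returns the rotation with quaternion $x$. The map $\rho$ is onto and $\rho(I_4)=0$, so $H\mapsto(\operatorname{tr}H,\rho H)$ is an isomorphism.

Define a symmetric bilinear form on $\mathcal S$ by

$$
F(H,H)=\mathcal G_M(\rho H,\rho H)-2(\operatorname{tr}H)\langle C,\rho H\rangle-\operatorname{tr}(\bar P+\bar Q)(\operatorname{tr}H)^2.
$$

It satisfies

$$
F(xx^\top,xx^\top)=0,\qquad F(xx^\top,x'x'^\top)<0\quad\text{for independent }x,x'. \tag{18}
$$

The first relation follows from $\operatorname{cof}R=R$. For the second, take unit vectors $x,x'$ with rotations $R,R'$. Evaluating $F$ on the traceless matrix $xx^\top-x'x'^\top$ gives

$$
-2F(xx^\top,x'x'^\top)=\mathcal G_M(R-R',R-R')>0.
$$

**Step 2: Normalization.** We use a minimization of the kind familiar from operator scaling [14]. Let $H\succ0$ have determinant one and eigenvalues $\lambda_1\ge\dots\ge\lambda_4$. Its spectral decomposition, (18) and compactness give

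$$
-F(H,H)\ge c'\lambda_1\lambda_2\ge c'\lambda_1^{2/3},
$$

with $c'>0$ independent of $H$. Hence $-F(H,H)$ attains a minimum over such $H$, say at $ZZ^\top$.

Put $F_Z(H,H')=F(ZHZ^\top,ZH'Z^\top)$. This form also satisfies (18). The first-order condition at the minimum is $F_Z(I_4,H)=0$ for traceless $H$. Therefore

$$
F_Z(H,H)=\mathcal G'(\rho H,\rho H)-\nu(\operatorname{tr}H)^2,
$$

where $\mathcal G'$ is symmetric and $16\nu=-F_Z(I_4,I_4)>0$.

By (18), $\mathcal G'(R,R)=\nu$ on $\mathbf{SO}(3)$, and $\mathcal G'$ is positive on essential matrices. The coefficient of $\sin2\theta$ in the constant function $\mathcal G'(e^{\theta U}R,e^{\theta U}R)$ is $-\mathcal G'(U^2R,UR)$. Thus $\mathcal G'$ satisfies (13) and, by the proof of Theorem 1, has the form (9). Its cofactor coefficient vanishes because $\mathcal G'(R,R)$ is constant. Hence

$$
\mathcal G'(X,X)=\operatorname{tr}(X^\top\bar P'X)+\operatorname{tr}(X\bar Q'X^\top).
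$$

**Step 3: The kernel.** Let $\beta_1\le\beta_2\le\beta_3$ and $\gamma_1\le\gamma_2\le\gamma_3$ be the eigenvalues of $\bar P'$ and $\bar Q'$. In the corresponding eigenbases, $\mathcal G'(X,X)=\sum_{j,k}(\beta_j+\gamma_k)X_{jk}^2$. Positivity at the essential matrix $\operatorname{diag}(1,1,0)$ gives

$$
(\beta_1+\gamma_2)+(\beta_2+\gamma_1)>0.
$$

Assume that $\beta_1+\gamma_2>0$. The other case is the same with rows and columns exchanged. Then $\beta_j+\gamma_k>0$ whenever $k\ge2$. If $n$ is the eigenvector for $\gamma_1$, it follows that

$$
\ker F_Z\subseteq\mathcal N:=\{H:\ \operatorname{tr}H=0,\ \rho H=vn^\top\text{ for some }v\in\mathbb R^3\},
$$

and $\dim\mathcal N=3$.

By (5) and symmetry, $F$ depends on each argument only through the seven linear functionals

$$
h_1(\rho H),\ \dots,\ h_5(\rho H),\quad \operatorname{tr}H,\quad \langle C,\rho H\rangle. \tag{19}
$$

Their common kernel has dimension at least three and lies in $\ker F\subseteq Z\mathcal NZ^\top$. Consequently, the functionals (19) are linearly independent and vanish on $Z\mathcal NZ^\top$.

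**Step 4: Dimension count.** Identify a linear functional on $\mathcal S$ with the symmetric matrix that represents it. If $A$ has singular values $(s_1,s_2,0)$, the functional $\tau\operatorname{tr}H+\langle A,\rho H\rangle$ has eigenvalues $\tau\pm s_1\pm s_2$. For diagonal $A$, this is read from the formula for $\rho$. The general case follows from the singular value decomposition, because left and right multiplication by unit quaternions are orthogonal maps. In particular, if such a functional is positive semidefinite of rank two, then $A$ has rank one.

Consider the ten functionals $\ell_i^\pm(H)=\operatorname{tr}H\pm h_i(\rho H)$. Each has eigenvalues $2,2,0,0$, and by Step 3 they span a space of dimension six. Write

$$
\ell_i^\pm(ZHZ^\top)=\tau_i^\pm\operatorname{tr}H+\langle A_i^\pm,\rho H\rangle.
$$

The matrices $A_i^\pm$ must then span a space of dimension at least five.

The transformed functionals vanish on $\mathcal N$, so $A_i^\pm n=0$. Congruence preserves rank and semidefiniteness, so each $A_i^\pm$ has rank one. Since $\ell_i^++\ell_i^-=2\operatorname{tr}$, the sum $A:=A_i^++A_i^-$ does not depend on $i$. There are three cases.

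- If $A$ has rank two, every $A_i^\pm$ has its columns in the image of $A$ and its rows in $n^\perp$. Such matrices form a space of dimension four.
- If $A=ba^\top$ has rank one, each pair $A_i^\pm$ shares the column direction $b$ or the row direction $a$. All of them lie in $\{bw^\top+va^\top:\ w\perp n,\ v\in\mathbb R^3\}$. Since $a\perp n$, this space has dimension four.
- If $A=0$, then $\operatorname{tr}(ZHZ^\top)$ is proportional to $\operatorname{tr}H$, so $ZZ^\top=I_4$. The first-order condition becomes $F(I_4,H)=-4\langle C,\rho H\rangle=0$ for traceless $H$. Thus $C=0$, contrary to the independence of (19).

Each case is contradictory, which proves (ii). $\blacksquare$

### C. Proof of Theorem 3(iii)

**Step 1: Equivalent outputs.** Define

$$
h^\epsilon(X)=\big(X_{31}+\epsilon X_{11},\ X_{32}-\epsilon X_{12},\ X_{11}+2X_{22},\ X_{12}-2X_{21},\ \sqrt3\,X_{23}\big).
$$

At $\epsilon=0$, this is the map of Example 2. With $\eta=h^\epsilon(R)$, the five measurements satisfy

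$$
y_1=\eta_1,\qquad y_2=\eta_2,\qquad \sqrt3\,y_5=\eta_5,
$$

$$
y_3-y_1-y_2=\epsilon(\eta_4-\eta_3),\qquad y_4-y_1+y_2=-\epsilon(\eta_3+\eta_4).
$$

For $\epsilon\ne0$, the vector $\eta$ is a fixed linear function of $y$. It suffices to find a smooth gain for $h^\epsilon$ that satisfies (8) with $\kappa\ge1/2$.

Let $\mathcal A_{\epsilon,\hat R}$ be the linear map that sends $L\in\mathbb R^{3\times5}$ to the cubic form

$$
u\mapsto u^\top L\,h^\epsilon([u]_\times^2\hat R),\qquad u\in\mathbb R^3.
$$

The first condition in (8) is $\mathcal A_{\epsilon,\hat R}L=0$.

**Step 2: The map $\mathcal A_{0,\hat R}$ is onto for every $\hat R$.** Suppose that a nonzero linear functional $\varphi$ on cubic forms annihilates its image. For $v\in\mathbb R^3$, define the symmetric matrices

$$
T(v)=\varphi\big((v^\top u)\,uu^\top\big),\qquad \Sigma(v)=T(v)-\operatorname{tr}(T(v))I_3,
$$

where $\varphi$ acts entrywise. The linear map $T$ is nonzero and satisfies $T(v)w=T(w)v$.

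Take $L$ with one column equal to $v$ and the others zero. Since $[u]_\times^2=uu^\top-|u|^2I_3$, doing this for each column gives $h^0(\Sigma(v)\hat R)=0$. By (10) and (16), $h^0$ vanishes on no essential matrix. It is therefore enough to find $v$ for which $\Sigma(v)$ is essential.

Let $N=\{v:T(v)=0\}$. Every $T(w)$ annihilates $N$.

- If $\dim N=2$, some $T(v)$ equals $nn^\top$ with $|n|=1$. Then $\Sigma(v)=nn^\top-I_3$ is essential.
- If $\dim N=1$, the image of $T$ is a plane of singular matrices. It contains a nonzero traceless matrix.
- If $\dim N=0$, the image of $T$ contains a plane of traceless matrices. The determinant is odd, so it vanishes at a nonzero point of this plane.

In the last two cases, some $\Sigma(v)=T(v)$ is nonzero, symmetric, singular and traceless. Its eigenvalues are $s,-s,0$, so it is essential. This proves surjectivity.

**Step 3: The gain.** Let $L_0(\hat R)$ be the gain of Example 2, defined by

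$$
w^\top L_0(\hat R)\,\zeta=-h^0([w]_\times\hat R)^\top\zeta,\qquad w\in\mathbb R^3,\ \zeta\in\mathbb R^5.
$$

By Lemma 1 and (16), it satisfies $\mathcal A_{0,\hat R}L_0(\hat R)=0$, with $\kappa\ge2/3$.

By Step 2 and compactness of $\mathbf{SO}(3)$, the map $\mathcal A_{\epsilon,\hat R}$ is onto for all $\hat R$ when $|\epsilon|$ is small. Represent it by a $10\times15$ matrix in fixed bases. Its pseudoinverse $\mathcal A^\top(\mathcal A\mathcal A^\top)^{-1}$ is then smooth in $(\epsilon,\hat R)$. Set

$$
L_\epsilon(\hat R)=L_0(\hat R)-\mathcal A_{\epsilon,\hat R}^\dagger\,\mathcal A_{\epsilon,\hat R}\,L_0(\hat R). \tag{20}
$$

This gain is smooth in $(\epsilon,\hat R)$, equals $L_0$ at $\epsilon=0$, and satisfies $\mathcal A_{\epsilon,\hat R}L_\epsilon(\hat R)=0$.

The function $\kappa_\epsilon=-u^\top L_\epsilon(\hat R)h^\epsilon([u]_\times\hat R)$ tends to $\kappa_0\ge2/3$ uniformly on $\mathbf{SO}(3)\times\mathbb S^2$ as $\epsilon\to0$. Hence $\kappa_\epsilon\ge1/2$ for $|\epsilon|$ below some $\epsilon_0>0$. By Lemma 1, the innovation

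$$
\Delta=L_\epsilon(\hat R)\big(h^\epsilon(\hat R)-\eta\big)
$$

gives $\dot V\le-\sin^2\theta$ for all $R$ and $\hat R$. $\blacksquare$
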